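# Black-box decoding of quantum codes and the price of giving up complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum code can be decoded by calling, once each, two decoders for classical information in mutually unbiased bases. For general bases whose overlaps have a spectral gap, small classical errors still guarantee that a quantum decoder exists. We ask how many calls it takes to build one when the classical decoders are black boxes and all other gates are free. Let $d$ be the logical dimension, $\gamma$ a lower bound on the gap, and $\Delta$ the total classical error. For any fixed target infidelity, $O(\gamma^{-1/2}\log d)\,d^{O(\Delta/\gamma)}$ calls suffice once $\Delta/\gamma$ is below a constant. For all large $d$ and small $\gamma$, some bases require $\Omega(\gamma^{-1/2}\log d)\,d^{\Omega(\Delta/\gamma)}$ calls to reach infidelity $1/2$. Thus, for $k$ logical qubits and the worst bases with a fixed small gap, polynomially many calls suffice exactly when $\Delta=O(\log k/k)$, although a small constant $\Delta$ already guarantees recoverability. For Haar random bases, in contrast, three calls give average infidelity $O(\Delta+1/d)$, while two leave a constant error.

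## I. Introduction

Explicit decoders for quantum codes without stabilizer structure are scarce. One general construction restricts the input of the code to the states of a basis, which gives a classical-quantum (CQ) code. If the CQ codes of two mutually unbiased bases (MUBs) can both be decoded, then a coherent use of each decoding measurement recovers the quantum information [1–3]. This reduction requires no description of the encoder or the noise, and its cost is essentially that of two classical decodings. Efficient decoders for quantum polar codes rest on this fact [4].

Nakata, Matsuura, and Koashi defined such a *Classical-to-Quantum (C-to-Q) decoder* for an arbitrary pair of bases [1]. Their error bound contains a term that vanishes only for MUBs. They conjectured that classical decodability nevertheless implies quantum decodability whenever no proper nonzero subspace is spanned by subsets of both bases. Utsumi *et al.* recently proved this, with an infidelity of order $\Delta/\gamma$ in every dimension [5]. Here $\Delta$ is the total classical error and $\gamma$ is a spectral gap determined by the bases.

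The decoder of Ref. [5] is the Petz map. It is built from the channel, as is its algorithmic implementation [6], and the classical decoders only certify that it works. It therefore remains unclear whether the *reduction* survives without complementarity. How many calls to the two classical decoders does one quantum decoding take? We are not aware of earlier work on this question.

We answer it for the worst bases with a given gap. For large $d$, small $\gamma$, small $\Delta/\gamma$, and a fixed target infidelity of at most $1/2$, the number of calls is
$$
\Theta\!\left(\frac{\log d}{\sqrt\gamma}\right) d^{\,\Theta(\Delta/\gamma)} .
$$
The upper bound shows that black-box access to the classical decoders suffices up to the same order of error, $\Delta\sim\gamma$, as the existence theorem of Ref. [5]. The lower bound shows that this robustness can cost exponentially many calls in the number of logical qubits, even when the gap is constant. Complementarity thus matters for the cost of decoding even where it does not matter for recoverability. We count only calls, and make no claim about the size of the remaining circuit.

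We also give a simple iterated C-to-Q decoder. For Haar random bases, it removes the error floor of Ref. [1], up to $O(1/d)$ on average, with one additional call.

Section II defines the model, and Sec. III states the results. The decoders are analyzed in Sec. IV, and the lower bound is proved in Sec. V. Section VI discusses open problems. Two auxiliary proofs are given in the appendices.

## II. Preliminaries

### A. Notation

All systems are finite dimensional, and $\log$ has base two. We write $\|\cdot\|$ for the vector and operator norms and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The logical system $A$ has dimension $d\ge2$ and two orthonormal bases $E=\{|j_E\rangle\}$ and $F=\{|l_F\rangle\}$. Its maximally entangled state with a reference $R$ is
$$
|\Phi\rangle^{AR}=\frac1{\sqrt d}\sum_j|j_E\rangle|j_E^*\rangle=\frac1{\sqrt d}\sum_l|l_F\rangle|l_F^*\rangle ,
$$
where the star denotes complex conjugation.

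### B. Decoding errors and the gap

An *instance* is a triple $(\mathcal T,P,Q)$. The channel $\mathcal T^{A\to C}$ is the encoder followed by the noise, and $P=\{P_j\}$ and $Q=\{Q_l\}$ are $d$-outcome projective measurements on $C$. General measurements are covered by including the ancillas of both measuring circuits in $C$.

The classical error in the basis $E$ is
$$
\Delta_E=1-\frac1d\sum_j\operatorname{Tr}\big[P_j\,\mathcal T(|j_E\rangle\langle j_E|)\big].
$$
We define $\Delta_F$ likewise from $F$ and $Q$, and set $\Delta_{\rm cl}=\Delta_E+\Delta_F$. The error of a quantum decoder $\mathcal D^{C\to A}$ is the infidelity
$$
\operatorname{err}(\mathcal D)=1-\langle\Phi|\,\mathcal D\circ\mathcal T(|\Phi\rangle\langle\Phi|)\,|\Phi\rangle .
$$
The trace-distance error used in Ref. [1] lies between $\operatorname{err}(\mathcal D)$ and its square root.

Define
$$
O_{jl}=|\langle j_E|l_F\rangle|^2,\qquad M=OO^{\mathsf T}.
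$$
The matrix $M$ is doubly stochastic and positive semidefinite. It describes the random walk on $E$-labels obtained by measuring $F$ and then $E$. The *gap* of $(E,F)$ is one minus the second largest eigenvalue of $M$. It equals one exactly for MUBs, and it is positive exactly when the walk is irreducible.

For comparison with our results, suppose that the gap is at least $\gamma>0$. Theorem 1 of Ref. [5], applied to the two bases with equal weights, gives a decoder depending on $\mathcal T$ with
$$
\operatorname{err}\le\frac{2\Delta_{\rm cl}}{1-\sqrt{1-\gamma}}\le\frac{4\Delta_{\rm cl}}{\gamma}. \tag{1}
$$

### C. Black-box decoders

**Definition 1.** Let $W$ be a workspace with a subsystem $A$. An *$E$-call* is a unitary $\sum_jP_j^C\otimes U_j^W$, and an *$F$-call* is a unitary $\sum_lQ_l^C\otimes U_l^W$. A *black-box decoder with $n$ calls* prepares $W$ in a fixed pure state, applies a fixed sequence of $n$ calls, and outputs $A$. The unitaries on $W$ are arbitrary and may differ from call to call, but they do not depend on the instance.

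To make a call, one runs a classical decoder coherently, uses its outcome as a control, and runs it backwards. Operations on $W$ alone can be absorbed into the calls. Choosing the type of each call adaptively saves at most a factor of two. For projective measurements, the C-to-Q decoder of Ref. [1] is an $E$-call followed by an $F$-call.

A black-box decoder is a *$(\Delta,\epsilon)$-decoder* for $(E,F)$ if its error is at most $\epsilon$ on every instance with $\Delta_{\rm cl}\le\Delta$. It may be designed using $E$, $F$, $\Delta$, and $\epsilon$.

## III. Main results

### A. The number of calls

**Theorem 1 (Achievability).** *For every $\epsilon\in(0,1)$, there is a constant $\kappa_\epsilon\ge1$ with the following property. If $(E,F)$ has gap at least $\gamma>0$ and $0\le\Delta\le\gamma/\kappa_\epsilon$, then there is a $(\Delta,\epsilon)$-decoder for $(E,F)$ with at most*
$$
\kappa_\epsilon\,\frac{\log d}{\sqrt\gamma}\;d^{\,\kappa_\epsilon\Delta/\gamma}
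$$
*calls.*

**Theorem 2 (Converse).** *There are absolute constants $c>0$ and $d_0$ such that, for all $d\ge d_0$ and $0<\gamma\le2^{-12}$, some pair $(E,F)$ with gap at least $\gamma$ has the following property. For every $0\le\Delta\le\gamma$, each $(\Delta,1/2)$-decoder for $(E,F)$ makes at least*
$$
c\,\frac{\log d}{\sqrt\gamma}\;d^{\,c\Delta/\gamma}
$$
*calls. This remains true if the instances are restricted to unitary channels with $\Delta_E=0$ and arbitrary instance-independent unitaries on $CW$ are allowed between calls.*

The two bounds have the same form, and together they give the following.

**Corollary 1.** *Fix $0<\epsilon\le1/2$ and $0<\gamma\le2^{-12}$. Let $d=2^k$ and $0\le\Delta(k)\le\gamma/\kappa_\epsilon$. Let $n(k)$ be the least number such that every pair of bases with gap at least $\gamma$ has a $(\Delta(k),\epsilon)$-decoder with at most $n(k)$ calls. Then, as $k\to\infty$:*

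1. *$n(k)=\Theta(k)$ if and only if $\Delta(k)=O(1/k)$.*
2. *$n(k)$ is polynomially bounded if and only if $\Delta(k)=O(\log k/k)$.*
3. *$n(k)=2^{\Theta(k)}$ if $\Delta(k)$ is a positive constant.*

In the third case, Eq. (1) guarantees a good decoder uniformly in $k$, but reaching one through the classical decoders takes exponentially many calls.

The following informal picture explains the bounds. After one call has copied the label $j$ to the output, the decoder must erase $j$ from $C$. Alternating the two measurements does this after about $\gamma^{-1}\log d$ rounds, the time in which the walk $M$ forgets its starting point. Polynomial approximation compresses these rounds into $\gamma^{-1/2}\log d$ calls. Each round, however, loses a fraction $O(\Delta)$ of the useful amplitude, so the amplitude must be restored by a factor $d^{O(\Delta/\gamma)}$.

A single amplification at the end would also amplify components that still remember $j$. The main step in the proof of Theorem 1 is to amplify gradually, with further rounds of the walk in between.

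### B. The iterated C-to-Q decoder

If the walk mixes quickly compared with $1/\Delta_{\rm cl}$, no amplification is needed. For a path $\omega=(j_0,l_1,j_1,\dots,l_t,j_t)$, define
$$
\alpha_\omega=\prod_{i=1}^t\langle (j_i)_E|(l_i)_F\rangle\langle (l_i)_F|(j_{i-1})_E\rangle .
$$

**Definition 2.** For $t\ge1$, the *iterated C-to-Q decoder* $\mathcal D_t$ makes $2t+1$ alternating calls. The first $2t$ calls coherently record $j_0,l_1,j_1,\dots,l_t$, with $j_0$ stored in $A$ in the basis $E$. The last call is controlled by its own outcome $j_t$ and by $j_0$. It rotates the unit vector in the direction of $\sum\alpha_\omega|l_1,j_1,\dots,l_t\rangle$ to a fixed state $|0\rangle$. The sum runs over paths with endpoints $j_0$ and $j_t$. If it vanishes, no rotation is applied.

**Proposition 1.** *For every pair of bases and every instance,*
$$
\operatorname{err}(\mathcal D_t)\le8(t+1)\Delta_{\rm cl}+2\big(\operatorname{Tr}M^{2t}-1\big).
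$$

If the gap is at least $\gamma$, the last term is at most $2d(1-\gamma)^{2t}$. It replaces the error floor of Ref. [1]. To compare the two, consider the *ideal instance*, in which $\mathcal T$ is the identity and $P,Q$ are the measurements in $E,F$. There the floor is
$$
\Xi_{EF}=1-\frac1{d^2}\sum_l\Big(\sum_j\sqrt{O_{jl}}\Big)^2 .
$$

**Proposition 2.** *On the ideal instance, every black-box decoder consisting of an $E$-call followed by an $F$-call has error at least $\Xi_{EF}$. For Haar random $F$, both $\Xi_{EF}$ and $\Xi_{FE}$ converge in probability to $1-\pi/4$ as $d\to\infty$, whereas $\mathbb E[\operatorname{Tr}M^2-1]\le6/d$.*

No redesign of the two-call circuit can therefore remove the floor. For Haar random bases, the three-call decoder $\mathcal D_1$ has error at most $16\Delta_{\rm cl}$ plus a term of mean at most $12/d$.

## IV. Proofs of Proposition 1 and Theorem 1

### A. Decoders from polynomials

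For a path $\omega$ as above, let
$$
X_\omega=P_{j_t}Q_{l_t}\cdots P_{j_1}Q_{l_1}P_{j_0}.
$$
A *polynomial of degree at most $t$* is an expression $\sum_\omega X_\omega\otimes|k_\omega\rangle$ with fixed vectors $|k_\omega\rangle$ in an auxiliary space. Since the projections of each measurement sum to the identity, shorter words are included. The degree is subadditive under products. The next lemma is proved in Appendix A.

**Lemma 1.** *Suppose that a polynomial $K$ of degree at most $t$ satisfies $\|K\|\le1$ for all $(P,Q)$. Then there is a polynomial $K'$ such that $K\oplus K'$ is the isometry implemented by $2t+1$ calls on a workspace in a fixed pure state. The direct sum refers to the auxiliary spaces.*

The principle behind this lemma is known. Reference [7] establishes a correspondence between degree and queries for noncommuting reflections, using Fejér–Riesz factorization on free products [8]. We include a proof of the version for $d$-outcome measurements.

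For an operator $K$ with input system $C$, define
$$
\mathsf D(K)=\sum_jP_jK^\dagger KP_j,\qquad
\Omega(K)=\frac{K^\dagger K}{d},\qquad
\mathsf V(K)=\mathsf D(K)-\Omega(K),
$$
and the *block norm* $\|K\|_{\rm b}=\max_j\|KP_j\|=\|\mathsf D(K)\|^{1/2}$.

Let $\psi$ be a vector on $C$, possibly together with a spectator system, and put $v_j=\sqrt d\,P_j\psi$. Then
$$
\langle\psi|\mathsf V(K)|\psi\rangle=\frac1d\sum_j\Big\|Kv_j-\frac1d\sum_xKv_x\Big\|^2 . \tag{2}
$$
Thus $\mathsf V(K)$ measures how much the output of $K$ depends on $j$. In particular, $0\le\mathsf V(K)\le\mathsf D(K)$ and $\|K\|\le\sqrt d\,\|K\|_{\rm b}$.

Given an instance, let $\Psi$ purify $\mathcal T(|\Phi\rangle\langle\Phi|)$, and set
$$
J=\sum_j|j_E^*\rangle^R\otimes P_j,\qquad
\Pi_E=JJ^\dagger,\qquad
\Pi_F=\sum_l|l_F^*\rangle\langle l_F^*|^R\otimes Q_l,\qquad
\phi=J^\dagger\Psi .
$$
The map $J$ is an isometry. The projections $\Pi_E$ and $\Pi_F$ have expectation values $1-\Delta_E$ and $1-\Delta_F$ in $\Psi$.

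Suppose that a polynomial $K$ of degree at most $t$ has $\|K\|_{\rm b}\le1$ for all $(P,Q)$. The polynomial $\hat K=\sum_jKP_j\otimes|j_E\rangle^A$ satisfies
$$
\hat K^\dagger\hat K=\mathsf D(K)\le I,\qquad \langle\Phi|^{AR}\hat K=d^{-1/2}KJ^\dagger .
$$
Apply Lemma 1 to $\hat K$, enlarging the auxiliary space of the complementary branch so that it also contains a factor $A$. That branch contributes a nonnegative amount to the fidelity. We obtain a decoder with $2t+1$ calls and
$$
1-\operatorname{err}\ge\langle\phi|\Omega(K)|\phi\rangle . \tag{3}
$$

### B. The walk operator

Define the degree-one polynomial
$$
H=J^\dagger\Pi_FJ,\qquad 0\le H\le I .
$$
On the ideal instance, its matrix in the basis $E$ is $M$. On any instance,
$$
\|\phi\|^2=1-\Delta_E,\qquad
\langle\phi|(I-H)|\phi\rangle=\|(I-\Pi_F)\Pi_E\Psi\|^2\le2\Delta_{\rm cl}, \tag{4}
$$
because the last norm is at most $\sqrt{\Delta_E}+\sqrt{\Delta_F}$.

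Expanding $H^t$ over paths gives
$$
H^t=\sum_\omega\bar\alpha_\omega X_\omega,\qquad
\sum_{\omega:j\to x}|\alpha_\omega|^2=(M^t)_{jx},\qquad
\sum_{\omega:\,j_0=j}X_\omega^\dagger X_\omega=P_j . \tag{5}
$$
For $v$ in the range of $P_j$, the Cauchy–Schwarz inequality yields
$$
\|P_xH^tv\|^2\le(M^t)_{jx}\sum_{\omega:j\to x}\|X_\omega v\|^2 . \tag{6}
$$

The first two estimates below are analogues of the diamagnetic inequality. The third uses the fact that errors of successive projective measurements accumulate linearly in probability, as in Gao's union bound [11].

**Lemma 2.** *Let the gap be at least $\gamma>0$. For all $(P,Q)$, $K$, $\psi$, and integers $t\ge0$,*
$$
\|KH^t\|_{\rm b}\le\|K\|_{\rm b},\qquad
\|H^t\|_{\rm b}^2\le\frac1d+(1-\gamma)^t, \tag{7}
$$
$$
\|\mathsf V(KH^t)^{1/2}\psi\|\le\|K\|_{\rm b}\Big(e^{1-\gamma t/2}\|\psi\|+\frac4{\sqrt\gamma}\|(I-H)^{1/2}\psi\|\Big). \tag{8}
$$

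*Proof.* Let $v$ lie in the range of $P_j$. Each $X_\omega v$ lies in the range of a single $P_x$, so Eq. (5) gives
$$
\|KH^tv\|\le\|K\|_{\rm b}\sum_{\omega:\,j_0=j}|\alpha_\omega|\,\|X_\omega v\|\le\|K\|_{\rm b}\|v\| .
$$
For the second inequality in Eq. (7), sum Eq. (6) over $x$ and use $(M^t)_{jx}\le1/d+(1-\gamma)^t$.

To prove Eq. (8), put $v_j=\sqrt d\,P_j\psi$ and consider paths with $r$ rounds. Expanding the squares and using Eq. (5), we find
$$
\frac1d\sum_\omega\|X_\omega v_{j_0}-\alpha_\omega v_{j_r}\|^2
=2\langle\psi|(I-H^r)|\psi\rangle\le2r\langle\psi|(I-H)|\psi\rangle . \tag{9}
$$
Moreover,
$$
KH^rv_j-\sum_x(M^r)_{jx}Kv_x=\sum_{\omega:\,j_0=j}\bar\alpha_\omega K\big(X_\omega v_j-\alpha_\omega v_{j_r}\big).
$$
Each vector in parentheses lies in the range of $P_{j_r}$. By Cauchy–Schwarz, the mean square of this difference over $j$ is at most $\|K\|_{\rm b}^2$ times the left side of Eq. (9).

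Averaging with $M^r$ shrinks the standard deviation of a family of vectors by a factor of at most $(1-\gamma)^r$. Hence Eq. (2) gives
$$
\|\mathsf V(KH^r)^{1/2}\psi\|\le(1-\gamma)^r\|\mathsf V(K)^{1/2}\psi\|+\sqrt{2r}\,\|K\|_{\rm b}\|(I-H)^{1/2}\psi\| .
$$
Take $r=\lceil1/\gamma\rceil\le2/\gamma$, so that $(1-\gamma)^r\le e^{-1}$. Starting from $KH^{t\bmod r}$, iterate this inequality $\lfloor t/r\rfloor\ge\gamma t/2-1$ times. The block norm does not increase, and $\sqrt{2r}/(1-e^{-1})\le4/\sqrt\gamma$. This proves Eq. (8). ∎

### C. Proof of Proposition 1

The branch of $\mathcal D_t$ in which the path records end in $|0\rangle$ is $\hat K$, with
$$
K=\sum_{j,x}\big[(M^t)_{jx}\big]^{-1/2}P_xH^tP_j .
$$
Terms with $(M^t)_{jx}=0$ are omitted, and $P_xH^tP_j=0$ for those terms. Equation (6) gives $\|K\|_{\rm b}\le1$, and Eq. (3) applies to $\mathcal D_t$.

Let $v_j=\sqrt d\,P_j\phi$. The quantity $\|v_j\|^2\le1$ is the probability of correctly decoding $|j_E\rangle$. Consider the three families
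$$
\xi_j=Kv_j,\qquad \zeta_j=\sum_x\sqrt{(M^t)_{jx}}\,v_x,\qquad \chi_j=\phi ,
$$
with inner product $\langle\xi,\zeta\rangle=d^{-1}\sum_j\langle\xi_j|\zeta_j\rangle$. All three have norm at most one. By Eq. (4),
$$
\langle\zeta,\xi\rangle=\langle\phi|H^t|\phi\rangle\ge1-\Delta_E-2t\Delta_{\rm cl}.
$$

Set $b_x=\sum_j\sqrt{(M^t)_{jx}/d}\in[0,1]$. Then
$$
2(1-b_x)=\sum_j\Big(\sqrt{(M^t)_{jx}}-d^{-1/2}\Big)^2\le d\sum_j\big((M^t)_{jx}-1/d\big)^2,
$$
and therefore
$$
\langle\chi,\zeta\rangle=\frac1d\sum_xb_x\|v_x\|^2\ge1-\Delta_E-\tfrac12(\operatorname{Tr}M^{2t}-1).
$$

Extend the three families to unit vectors by adding mutually orthogonal components. The triangle inequality then gives
$$
1-\operatorname{Re}\langle\chi,\xi\rangle\le2(1-\langle\chi,\zeta\rangle)+2(1-\langle\zeta,\xi\rangle).
$$
Finally, $|\langle\chi,\xi\rangle|\le\|K\phi\|/\sqrt d$, so Eq. (3) implies $\operatorname{err}\le2(1-\operatorname{Re}\langle\chi,\xi\rangle)$. Combining these bounds proves the claim. ∎

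### D. Proof of Theorem 1

We use the following elementary fact, which is a discrete form of the logarithmic convexity argument for heat equations.

**Lemma 3.** *If $B_1\ge B_2\ge\dots\ge B_n\ge0$, then $\|B_1B_2\cdots B_n\|\ge\|B_n\|^n$.*

*Proof.* Assume $b=\|B_n\|>0$. Let $u_n$ be a unit top eigenvector of $B_n$, and set $u_{i-1}=B_iu_i$. Suppose that $u_i\neq0$ and $\langle u_i|B_i|u_i\rangle\ge b\|u_i\|^2$, as holds for $i=n$. Then $\|u_{i-1}\|\ge b\|u_i\|$. For $i\ge2$, we also have
$$
\langle u_{i-1}|B_{i-1}|u_{i-1}\rangle\ge\langle u_i|B_i^3|u_i\rangle
\ge\frac{\langle u_i|B_i^2|u_i\rangle\langle u_i|B_i|u_i\rangle}{\|u_i\|^2}\ge b\|u_{i-1}\|^2 .
$$
The middle step is the inequality $\mathbb E x^3\ge\mathbb E x^2\,\mathbb E x$ for a nonnegative random variable. Induction gives $\|u_0\|\ge b^n$. ∎

*Step 1: Constants.* Choose $a\ge4$ with $(4/a)^{1/6}\le\epsilon/4$. Choose real polynomials $p$ and $h$ such that
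$$
\frac1{1+x}\le1-xp(x)^2\le p(x)\le1\quad\text{on }[0,a], \tag{10}
$$
$$
\frac{1-\epsilon/4}{1+x}\le h(x)^2\le\frac1{1+x}\quad\text{on }[0,2a]. \tag{11}
$$
The Weierstrass theorem provides $h$. For Eq. (10), it suffices that
$$
\frac2{1+\sqrt{1+4x}}\le p(x)\le\frac1{\sqrt{1+x}} .
$$
The lower bound is strictly smaller than the upper bound for $x>0$. On writing $p=1-x\tilde p$, these become continuous bounds on $\tilde p$ that are also strictly separated at $x=0$, where their values are $1/2$ and $1$. The Weierstrass theorem therefore provides $\tilde p$.

Let $\beta\in(0,1/4]$ be a constant depending only on $\epsilon$, to be fixed in Step 5. Assume $\Delta\le\beta^4\gamma$, and define
$$
s=\Big\lceil\min\Big\{\frac{\beta^2}{\Delta},\frac{\log d}{\beta^2\gamma}\Big\}\Big\rceil,\qquad
m=\Big\lceil\frac{\log d}{\gamma s}\Big\rceil ,
$$
with $\beta^2/0=\infty$. Both entries of the minimum are at least $\beta^{-2}/\gamma$. It follows that
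$$
\gamma s\ge\beta^{-2},\qquad s\Delta\le2\beta^2,\qquad m\le2+\frac{\Delta\log d}{\beta^2\gamma}. \tag{12}
$$

*Step 2: A low-degree substitute for $H^s$.* For $0<\delta<1$, there is a real polynomial $g$ of degree at most $\lceil\sqrt{2s\ln(2/\delta)}\,\rceil$ with $|g(x)-x^s|\le\delta$ on $[-1,1]$ [12, Theorem 3.3]. Take $\delta=\beta/(2d^{3/2})$ and set
$$
S=\frac{g(H)+\delta I}{1+2\sqrt d\,\delta}.
$$
The degree of $S$ is $O_\epsilon(\gamma^{-1/2}\log d)$. The numerator lies between $H^s$ and $H^s+2\delta I$. Using Eq. (7) and $\|K\|\le\sqrt d\,\|K\|_{\rm b}$, we obtain, for every $K$,
$$
0\le S\le I,\qquad\|S-H^s\|\le\beta/d,\qquad\|KS\|_{\rm b}\le\|K\|_{\rm b}. \tag{13}
$$
Since $\gamma sm\ge\log d$ and $m\le\lceil\log d\rceil\le2\sqrt d$, we also have
$$
\|S^m\|_{\rm b}\le\sqrt{2/d}+m\beta/d\le2/\sqrt d . \tag{14}
$$

By Eq. (2), $\|\mathsf V(K)^{1/2}\psi\|$ is a seminorm in $K$ bounded by $\|K\|_{\rm b}\|\psi\|$. Here $\|K(S-H^s)\|_{\rm b}\le\beta\|K\|_{\rm b}$ and $e^{1-\gamma s/2}\le\beta$. Equation (8) thus gives
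$$
\|\mathsf V(KS)^{1/2}\psi\|\le\|K\|_{\rm b}\Big(2\beta\|\psi\|+\frac4{\sqrt\gamma}\|(I-H)^{1/2}\psi\|\Big).
$$
Apply this first to $\psi=\phi$ for an instance with $\Delta_{\rm cl}\le\Delta$, using Eq. (4). Then apply it to $\psi=H^su$ for unit vectors $u$, using $\|(I-H)^{1/2}H^s\|\le s^{-1/2}$ and Eq. (13). The results are
$$
\|\mathsf V(KS)^{1/2}\phi\|\le4\beta\|K\|_{\rm b},\qquad
\|\mathsf V(KS)^{1/2}S\|\le7\beta\|K\|_{\rm b}. \tag{15}
$$
Also, $(1-x^s)^2\le s(1-x)$ on $[0,1]$ implies
$$
\|(I-S)\phi\|\le\sqrt{2s\Delta}+\beta\le3\beta . \tag{16}
$$

*Step 3: Gradual amplification.* Start from $K_0=\frac{\sqrt d}2S^m$ and $N_0=I$. For $t=1,\dots,m$, define the polynomials
$$
\begin{aligned}
L_t&=\sqrt a\,K_{t-1}S^2, & D_t&=\mathsf D(L_t), & G_t&=p(N_{t-1}D_t)\,N_{t-1},\\
K_t&=L_tG_t, & N_t&=N_{t-1}-\mathsf D(K_t).
\end{aligned} \tag{17}
$$
One may think of $N_t$ as a budget that decreases wherever amplification has already produced a large output. The operators $D_t$, $G_t$, and $N_t$ commute with every $P_j$.

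We show by induction that $\|K_t\|_{\rm b}\le1$ and $0<N_t\le I$ for all $(P,Q)$. For $t=0$, this follows from Eq. (14). If it holds for $t-1$, then $Z=N_{t-1}^{1/2}D_tN_{t-1}^{1/2}$ has spectrum in $[0,a]$. Since $\mathsf D(K_t)=G_tD_tG_t$, we have
$$
G_t=N_{t-1}^{1/2}p(Z)N_{t-1}^{1/2},\qquad
N_t=N_{t-1}^{1/2}\big(I-Zp(Z)^2\big)N_{t-1}^{1/2}.
$$
Equation (10) now gives
$$
0<(N_{t-1}^{-1}+D_t)^{-1}\le N_t\le G_t\le N_{t-1}. \tag{18}
$$
In particular, $\sum_{i=1}^t\mathsf D(K_i)=I-N_t\le I$, which completes the induction.

Collect all stages into
$$
L=\sum_{t=1}^mL_t\otimes|t\rangle,\qquad D=\mathsf D(L)=\sum_{t=1}^mD_t .
$$
The operator $\sum_tK_{t-1}\otimes|t\rangle$ has block norm at most $\sqrt2$. By Eq. (13), we can therefore write
$$
L=L'S,\qquad\|L'\|_{\rm b}\le\sqrt{2a},\qquad 0\le D\le2aI . \tag{19}
$$
Our decoder is the one associated with
$$
K=L\,h(D).
$$
It exists by Sec. IV A, because Eq. (11) gives $\mathsf D(K)=Dh(D)^2\le I$ for all $(P,Q)$.

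*Step 4: The operator $D$ is large on $\phi$.* Unrolling Eq. (17) gives
$$
K_mS=\frac{\sqrt d}2\,a^{m/2}\,S^{m+1}(SG_1S)(SG_2S)\cdots(SG_mS).
$$
By Eq. (18), the $2m+1$ factors are ordered as
$$
S\ge\dots\ge S\ge SG_1S\ge\dots\ge SG_mS\ge0 .
$$
Since $\|K_mS\|\le\sqrt d$, Lemma 3 implies
$$
\|SG_mS\|\le\big(2a^{-m/2}\big)^{1/(2m+1)}\le(4/a)^{1/6}\le\epsilon/4 .
$$
Equation (18) also gives $N_t^{-1}\le N_{t-1}^{-1}+D_t$, and hence $(I+D)^{-1}\le N_m\le G_m$. Together with Eq. (16), this yields
$$
\|(I+D)^{-1/2}\phi\|\le\sqrt\epsilon/2+3\beta . \tag{20}
$$

*Step 5: The decoding error.* Write $V=\mathsf V(L)$ and $\Omega=\Omega(L)=S\,\Omega(L')\,S$, so that $D=V+\Omega$. Equations (15) and (19) give
$$
\|V^{1/2}\phi\|\le4\beta(2a)^{1/2},\qquad\|V^{1/2}\Omega\|\le7\beta(2a)^{3/2}.
$$
The identity $D^r=V^r+\sum_{i=0}^{r-1}V^i\,\Omega\,D^{r-1-i}$ then shows that
$$
\|V^{1/2}D^r\phi\|\le7(r+1)(2a)^{r+1/2}\beta .
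$$
Consequently $\|V^{1/2}h(D)\phi\|\le c_1\beta$, where $c_1$ depends on $a$ and $h$ but not on $\beta$.

We have $\Omega(K)=Dh(D)^2-h(D)Vh(D)$. Equation (11) implies
$$
Dh(D)^2\ge(1-\epsilon/4)I-(I+D)^{-1}.
$$
Using Eqs. (3), (4), and (20), we conclude that
$$
\operatorname{err}\le\beta^4+\frac\epsilon4+\Big(\frac{\sqrt\epsilon}2+3\beta\Big)^2+c_1^2\beta^2 .
$$
The right side tends to $\epsilon/2$ as $\beta\to0$. Fix $\beta$ so that it is at most $\epsilon$.

*Step 6: The number of calls.* Let $\mu_t$ be the larger of the degrees of $K_t$ and $N_t$. Equation (17) gives
$$
\mu_0\le m\deg S,\qquad\mu_t\le(6\deg p+4)(\mu_{t-1}+2\deg S).
$$
Thus $\deg K\le c_2^{\,m}\deg S$ for a constant $c_2$ depending only on $\epsilon$. By Eq. (12), the number $2\deg K+1$ of calls is at most $\kappa_\epsilon\gamma^{-1/2}(\log d)\,d^{\kappa_\epsilon\Delta/\gamma}$ for a sufficiently large $\kappa_\epsilon\ge\beta^{-4}$. ∎

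## V. The lower bound on the number of calls

The hard channel multiplies each basis state by an unknown sign. The $F$-measurement reveals noisy products of these signs along the edges of an expander, and a quantum decoder must compare the signs of distant vertices. We bound the cost of this comparison with Ambainis's adversary method [13]. The adversary uses a cluster flip of Swendsen–Wang type [14], in the percolation representation familiar from broadcasting on trees [15].

### A. The bases and the instances

Set $\ell=\lfloor(\ln d)/10\rfloor$. In a 4-regular graph on $d$ vertices, call an ordered pair $(j,x)$ *good* if the ball of radius $2\ell$ around $j$ induces a tree and does not contain $x$.

For all large $d$, there is a simple 4-regular graph in which at least $7/8$ of the pairs are good and whose adjacency matrix $\mathsf A$ has second eigenvalue at most $7/2$. Indeed, Friedman's theorem states that a uniformly random 4-regular graph has second eigenvalue at most $2\sqrt3+o(1)$ with probability tending to one [16]. A ball of radius $2\ell$ has at most $2\cdot9^\ell\le2d^{0.22}$ vertices. Exploring it in the configuration model closes a cycle with probability $O(d^{0.44}/d)$, and that model is simple with probability bounded away from zero [17]. Markov's inequality gives the assertion about good pairs.

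Fix such a graph. Let $\theta=4\sqrt\gamma\le1/16$, and define
$$
|j_E\rangle=|j\rangle,\qquad|l_F\rangle=e^{i\theta\mathsf A}|l\rangle .
$$
Since $\|e^{i\theta\mathsf A}-I-i\theta\mathsf A\|\le8\theta^2\le\theta/2$, we have $O_{uu}\ge1/4$, and $O_{uv}\ge\theta^2/4$ for adjacent $u,v$. Thus $M_{uv}\ge\theta^2/8$ on every edge. Comparing the two graph Laplacians gives
$$
I-M\ge\frac{\theta^2}8(4I-\mathsf A),
$$
so the gap is at least $\theta^2/16=\gamma$.

Let $\eta=\Delta/(512\gamma)$. Draw independent uniform signs $\sigma_u$ on the vertices. Independently, draw independent signs $\nu_e$ on the edges with $\Pr[\nu_e=-1]=\eta$. Set $Y_{uv}=\sigma_u\sigma_v\nu_{uv}$, and write $\mathsf A_Y$ for the adjacency matrix with edge signs $Y$. The random instance has $C=\mathbb C^d$ and
$$
\mathcal T(\rho)=\Sigma\rho\Sigma,\qquad
P_j=|j\rangle\langle j|,\qquad
Q_l=e^{i\theta\mathsf A_Y}|l\rangle\langle l|e^{-i\theta\mathsf A_Y},
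$$
where $\Sigma=\operatorname{diag}(\sigma)$.

Clearly $\Delta_E=0$. Using $\mathsf A_Y=\Sigma\mathsf A_\nu\Sigma$, and $1-|\langle u|v\rangle|^2\le\|u-v\|^2$ for unit vectors, we obtain
$$
\Delta_F\le\frac1d\|e^{i\theta\mathsf A_\nu}-e^{i\theta\mathsf A}\|_2^2
\le\frac{\theta^2}d\|\mathsf A_\nu-\mathsf A\|_2^2
=\frac{8\theta^2}d\,\#\{e:\nu_e=-1\}.
$$
There are $2d$ edges, so $\mathbb E\Delta_F\le16\theta^2\eta=\Delta/2$. The promise $\Delta_{\rm cl}\le\Delta$ therefore holds with probability at least $1/2$. Every $(\Delta,1/2)$-decoder must satisfy
$$
\mathbb E[1-\operatorname{err}]\ge1/4 . \tag{21}
$$

### B. Flipping a sign with little change to the measurement

**Lemma 4.** *For each good pair $(j,x)$, there is an exchangeable pair $((\sigma,Y),(\sigma',Y'))$, with marginals distributed as above, such that $\sigma'_j\sigma'_x=-\sigma_j\sigma_x$ and, for every edge $e$,*
$$
\Pr[Y'_e\ne Y_e\mid Y]\le q:=\frac{e^{-\eta\ell}}{\ell}.
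$$

*Proof.* Generate $\nu$ by marking each edge independently with probability $2\eta$. Give each marked edge a uniform sign and each unmarked edge the sign $+1$. Independently choose $r$ uniformly from $\{\ell+1,\dots,2\ell\}$.

Let $\mathcal C$ be the set of vertices at distance less than $r$ from $j$ whose tree path to $j$ has no marked edge. Obtain $\sigma'$ by flipping $\sigma$ on $\mathcal C$. Obtain $\nu'$ by flipping $\nu$ on the marked edges leaving $\mathcal C$, and define $Y'$ from $(\sigma',\nu')$.

Given the marks and $r$, this operation flips a fixed set of independent uniform signs. It is a measure-preserving involution, so the pair is exchangeable. Since $j\in\mathcal C$ and $x\notin\mathcal C$, the product $\sigma_j\sigma_x$ changes sign.

The sign $Y_e$ changes only if $e$ is an unmarked edge leaving $\mathcal C$. In that case the far endpoint of $e$ has depth exactly $r$, and all $r$ edges on its path to $j$ are unmarked. Conditional on $(\sigma,\nu)$, the marks are independent, and each edge is marked with probability $1$ or $\eta/(1-\eta)\ge\eta$. The conditional probability that $Y_e$ changes is thus at most $\ell^{-1}(1-\eta)^\ell\le q$. ∎

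### C. Proof of Theorem 2

On these instances, an $E$-call is a fixed unitary. An $F$-call is a fixed unitary conjugated by $e^{i\theta\mathsf A_Y}$. A decoder with $n$ calls, even with additional fixed unitaries on $CW$, therefore implements an isometry $\mathcal W_Y$ that depends only on $Y$. It consists of fixed operations and evolution under $\pm\mathsf A_Y$ for a total time of at most $2n\theta$.

Let $z_j(Y)=\langle j|^A\,\mathcal W_Y|j\rangle^C$ and $f_{jx}(Y)=\operatorname{Re}\langle z_x(Y)|z_j(Y)\rangle\in[-1,1]$. The fidelity is
$$
1-\operatorname{err}=\Big\|\frac1d\sum_j\sigma_jz_j(Y)\Big\|^2=\frac1{d^2}\sum_{j,x}\sigma_j\sigma_xf_{jx}(Y). \tag{22}
$$

Fix a good pair $(j,x)$, and use the coupling of Lemma 4. Run the decoder on $(|jj\rangle+|xx\rangle)^{CR}/\sqrt2$. Denote its evolving state by $\psi_Y$, and put $\psi_Y(u)=\langle u|^C\psi_Y$. Fixed unitaries preserve $\langle\psi_Y|\psi_{Y'}\rangle$. During evolution under the signed adjacency matrices,
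$$
\Big|\frac{\mathrm d}{\mathrm d\tau}\langle\psi_Y|\psi_{Y'}\rangle\Big|
=\big|\langle\psi_Y|(\mathsf A_{Y'}-\mathsf A_Y)|\psi_{Y'}\rangle\big|
\le\sum_{(u,v):\,Y_{uv}\ne Y'_{uv}}\big(\|\psi_Y(u)\|^2+\|\psi_{Y'}(v)\|^2\big),
$$
where the sum is over ordered adjacent pairs. Condition the first term on $Y$ and the second on $Y'$. Lemma 4, exchangeability, and 4-regularity bound the expectation by $8q$. The final states thus satisfy
$$
\mathbb E\|\psi_Y-\psi_{Y'}\|^2\le32n\theta q .
$$

The number $f_{jx}(Y)$ is the expectation value, in the final state, of the norm-one observable $|jj\rangle\langle xx|+|xx\rangle\langle jj|$ on $AR$. Exchangeability and the change of sign give
$$
\mathbb E[\sigma_j\sigma_xf_{jx}(Y)]
=\tfrac12\,\mathbb E\big[\sigma_j\sigma_x\big(f_{jx}(Y)-f_{jx}(Y')\big)\big]
\le\mathbb E\|\psi_Y-\psi_{Y'}\|\le\sqrt{32n\theta q}.
$$
Pairs that are not good contribute at most $1/8$ to Eq. (22). Equation (21) therefore implies $\sqrt{32n\theta q}\ge1/8$, that is,
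$$
n\ge\frac{\ell\,e^{\eta\ell}}{2^{13}\sqrt\gamma}.
$$
For large $d$ we have $\ell\ge(\ln d)/20$. Substituting $\eta=\Delta/(512\gamma)$ proves the theorem. ∎

## VI. Conclusions and outlooks

Two sufficiently accurate classical decoders can be turned into a quantum decoder, without knowledge of the channel, whenever their bases have a positive gap. In the range covered by both theorems, the worst-case number of calls is $\Theta(\gamma^{-1/2}\log d)\,d^{\Theta(\Delta/\gamma)}$. The ratio $\Delta/\gamma$, which bounds the optimal infidelity in Eq. (1), thus also sets the exponent of the black-box cost.

Several questions remain. We have not optimized the dependence on $\epsilon$, and the constants in the two exponents differ. The converse is proved for $\gamma\le2^{-12}$, so it leaves open how the cost falls to two calls as the gap approaches one. It would also be useful to identify structured non-complementary bases for which the workspace operations, which are free in our model, have small circuits.

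## Appendix A: Proof of Lemma 1

We first complete $K$ to an isometry by the separation argument of Helton and McCullough [9]. We then remove one call at a time, as in quantum signal processing [7, 10].

Let $\mathcal G_1$ and $\mathcal G_2$ be copies of $\mathbb Z_d$, and set $\mathcal G_{i+2}=\mathcal G_i$. We work in the group algebra of the free product $\mathcal G_1*\mathcal G_2$, identifying $P_j$ and $Q_l$ with the minimal projections of $\mathbb C[\mathcal G_1]$ and $\mathbb C[\mathcal G_2]$. Its unitary representations are precisely the pairs $(P,Q)$.

Let $\Gamma_n=\mathcal G_n\cdots\mathcal G_1$, and let $\mathcal V_n$ be its linear span. The components of a polynomial of degree at most $t$ lie in $\mathcal V_n$ with $n=2t+1$.

*Completion.* Consider the cone of finite sums of elements $u^\dagger u$ with $u\in\mathcal V_n$. It is the image of the positive semidefinite matrices indexed by $\Gamma_n$ under $Z\mapsto\sum_{g,g'}Z_{gg'}g^{-1}g'$. The coefficient of the identity in the image is $\operatorname{Tr}Z$, so the cone is closed.

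Suppose that $1-K^\dagger K$ is outside this cone. Then some Hermitian linear functional $\lambda$ is nonnegative on the cone and satisfies $\lambda(K^\dagger K)>\lambda(1)$. Equip $\mathcal V_n$ with the form $\lambda(u^\dagger v)$ and take the quotient by its null space.

The group $\mathcal G_n$ acts unitarily on this finite-dimensional space by left multiplication. For $n\ge2$, the other group acts unitarily on the image of $\mathcal V_{n-1}$. Let it act trivially on the orthogonal complement, or everywhere if $n=1$. In the resulting representation, applying the letters one at a time shows that $u[1]=[u]$ for all $u\in\mathcal V_n$. Hence
$$
\|K[1]\|^2=\lambda(K^\dagger K)>\lambda(1)=\|[1]\|^2 ,
$$
contrary to $\|K\|\le1$. Thus $1-K^\dagger K=K'^\dagger K'$ for some $K'$ supported on $\Gamma_n$, and $\mathcal W=K\oplus K'$ satisfies $\mathcal W^\dagger\mathcal W=1$.

*Removing a call.* We show that every vector-valued $\mathcal W$ supported on $\Gamma_n$ with $\mathcal W^\dagger\mathcal W=1$ is implemented by $n$ calls. For $n=1$, we have $\mathcal W=\sum_jP_j\otimes w_j$ with unit vectors $w_j$, and one $E$-call suffices.

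For $n\ge2$, let $\mathcal B$ consist of the products $g_{n-1}\cdots g_1$ with $g_i\in\mathcal G_i$ and $g_i\ne1$ for $i\ge2$. Then $\Gamma_n=\mathcal G_n\mathcal B\cup\Gamma_{n-2}$, where $\Gamma_0=\emptyset$. Writing $r_x$ for the minimal projections of $\mathbb C[\mathcal G_n]$, we can decompose
$$
\mathcal W=\sum_x\sum_{b\in\mathcal B}r_xb\otimes w_{x,b}+\mathcal W_0 ,
$$
with $\mathcal W_0$ supported on $\Gamma_{n-2}$. The part of $\mathcal W^\dagger\mathcal W$ not involving $\mathcal W_0$ is
$$
\sum_{b,b'\in\mathcal B}b^{-1}c_{bb'}\,b',\qquad c_{bb'}=\sum_x\langle w_{x,b}|w_{x,b'}\rangle\,r_x\in\mathbb C[\mathcal G_n].
$$

All terms involving $\mathcal W_0$ are supported on $\Gamma_{2n-3}$, as are the identity and the words $b^{-1}b'$. Reduced words in $\Gamma_{2n-3}$ have at most $n-2$ letters from $\mathcal G_2$. In contrast, the words $b^{-1}gb'$ with $g\in\mathcal G_n\setminus\{1\}$ have exactly $n-1$ such letters, and they are pairwise distinct by uniqueness of reduced words.

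The equation $\mathcal W^\dagger\mathcal W=1$ therefore forces every $c_{bb'}$ to be a scalar. In other words, the Gram matrix of $(w_{x,b})_{b}$ does not depend on $x$. Fix one outcome $x_0$. There are unitaries $U_x$ with $w_{x,b}=U_xw_{x_0,b}$ for all $b$. For the call $\mathcal U=\sum_xr_x\otimes U_x$, we get
$$
\mathcal U^\dagger\mathcal W=\sum_{b\in\mathcal B}b\otimes w_{x_0,b}+\mathcal U^\dagger\mathcal W_0 .
$$
This is an isometry supported on $\Gamma_{n-1}$, because $\mathcal G_n\Gamma_{n-2}=\Gamma_{n-2}$. Induction completes the proof. ∎

## Appendix B: Proof of Proposition 2

On the ideal instance, an $E$-call followed by an $F$-call maps $|j_E\rangle$ to $\sum_l\langle l_F|j_E\rangle\,|l_F\rangle\otimes w_{jl}$ for some unit vectors $w_{jl}$. The fidelity is
$$
\sum_l\Big\|\frac1d\sum_j\langle l_F|j_E\rangle\,\langle j_E|^Aw_{jl}\Big\|^2
\le\frac1{d^2}\sum_l\Big(\sum_j\sqrt{O_{jl}}\Big)^2=1-\Xi_{EF}.
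$$

For Haar random $F$, each column of the overlap unitary is a normalized complex Gaussian vector. By the law of large numbers, $d^{-1}(\sum_j\sqrt{O_{jl}})^2$ converges to $\pi/4$ in probability. It is bounded by one, so it also converges in $L^1$. Averaging over $l$ proves the limit for $\Xi_{EF}$, and the same argument for rows proves it for $\Xi_{FE}$.

For the last assertion, condition on row $j$ of the overlap unitary, viewed as a unit vector $u$. Any other row $x$ is a uniform unit vector $w$ in $u^\perp$. Then $M_{jx}=\langle w|Z|w\rangle$, where $Z$ is the compression of $\operatorname{diag}(|u_l|^2)$ to $u^\perp$. We have $\operatorname{Tr}Z=1-M_{jj}$ and $\operatorname{Tr}Z^2\le M_{jj}$, so
$$
\mathbb E[M_{jx}^2\mid u]=\frac{(\operatorname{Tr}Z)^2+\operatorname{Tr}Z^2}{d(d-1)}\le\frac1{d(d-1)} .
$$
The off-diagonal entries therefore contribute at most one to $\mathbb E\operatorname{Tr}M^2$.

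For the diagonal entries, Cauchy–Schwarz gives $M_{jj}^2\le\sum_lO_{jl}^3$. Since $\mathbb E\,O_{jl}^3=6/[d(d+1)(d+2)]$, their total contribution is at most $6/d$. ∎
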